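# Robust Quantum Gate Control with Bounded Fields Can Last Nearly Exponentially Long, but Not Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from both sides the time for which open-loop control can protect a quantum system from an unknown but bounded environment. The system has fixed dimension $d$ and may be driven by any Hamiltonian of norm at most $\Omega$. The uncertainty, including the bath Hamiltonian, has norm at most $\delta$ and no explicit time dependence. The bath may have any finite dimension, and its final unitary is left free. Put $x=\Omega/\delta\gg1$.

We construct explicit controls that execute any sequence of $L\le e^{cx/\ln x}$ gates with *total* worst-case error $O\big(x^{-1}\ln(Lx)\ln\ln(Lx)\big)$. The waveform of each gate depends on the product of the preceding gates. By comparison, the bound for concatenated dynamically corrected gates covers $e^{O(\ln^2x)}$ gates. Conversely, no control has worst-case error below a constant $\eta_0(d)$ after time $e^{Cx^2\ln x}/\Omega$, even against pure dephasing. For periodic controls of period at most $1/\delta$, the logarithm of the optimal lifetime is $x$ up to logarithmic factors. For unrestricted controls the power of $x$ lies between 1 and 2, and we do not determine it.

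## I. Introduction

Kosut, Lidar and Rabitz [1] model the errors of a quantum gate as unknown members of a norm-bounded set, and ask for the best performance that any control can reach against that set. Their theorem certifies the fidelity of a single gate from a time-bandwidth product. It is informative while that product is below about 1.88 radians, and it does not limit how well a control can do. They list the analysis of whole circuits as a direction for future work.

For a circuit, their question becomes: *for how long, and through how many gates, can a control of strength $\Omega$ withstand every uncertainty of strength $\delta$?* Adding single-gate bounds gives an error linear in the number of gates. The true answer could be very different, because unitary errors need not add. It is not even evident that the lifetime is finite. A closed system with a weak static error can be refocused to any accuracy, and ideal pulses can hold the coherence of a dephasing qubit on a permanent plateau [8].

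We prove that the optimal lifetime $T_*$ at a fixed small error obeys
$$
c\,\frac{x}{\ln x}\;\le\;\ln(\Omega T_*)\;\le\;C\,x^2\ln x,\qquad x=\Omega/\delta\gg1 . \tag{1}
$$
The lower bound is reached while running an arbitrary circuit, without ancillas, measurements or instantaneous pulses. The upper bound covers every bounded waveform. It improves to $Cx\ln x$ for repetitions of a waveform of duration at most $1/\delta$, a class that contains our memory protocol.

The powers of $x$ in (1) are independent of the system dimension, but the constants are not. The construction assumes full control of the system. The uncertainty bound includes the bath Hamiltonian, so bosonic and Markovian baths are not covered.

Sections II and III set out the model and the error measure. Section IV states the theorems, Sec. V interprets them, Sec. VI gives the waveforms, and Sec. VII concludes. The proofs are in the Appendices.

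Several lines of earlier work are close to ours. Eulerian decoupling [2] and dynamically corrected gates [3] cancel errors to first order with bounded fields. The best published guarantee we know for a general bounded bath and bounded fields comes from concatenating such gates [4]. Optimizing that bound gives an error per gate $e^{-\Theta(\ln^2x)}$. Other high-order schemes use ideal pulses [5], or address weak coupling or Hamiltonian simulation [6]. Khodjasteh, Erdélyi and Viola [7] proved an error floor for pulsed dephasing with a minimum pulse spacing. That floor is exponentially small and independent of the storage time, so it does not bound the lifetime. In driven many-body systems, commuting emergent symmetries survive for exponential or stretched-exponential times [9,10], and anticommuting ones have been obtained for quasi-polynomial times with ideal pulses [11].

## II. Uncertainty Modeling

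### A. Open bipartite system

A system $S$ of dimension $d\ge2$ is coupled to a bath $B$ of arbitrary finite dimension. The joint propagator solves
$$
i\dot U=\big[H_S(t)\otimes I_B+V(H_S(t))\big]U,\qquad U(0)=I. \tag{2}
$$
A control $H_S(t)$ is *admissible* if it is measurable, Hermitian and satisfies $\|H_S(t)\|\le\Omega$ in operator norm. Its uncertainty-free propagator is $U_S(t)$. We omit identity factors from now on.

### B. Modeling assumptions

The uncertainty set $\mathcal H_{\rm unc}(\delta)$ consists of all finite baths and all affine maps $V$, from Hermitian operators on $S$ to Hermitian operators on $SB$, such that
$$
\|V(h)\|\le\delta\quad\text{whenever}\quad\|h\|\le\Omega .
$$
The constant part of $V$ contains coherent biases, the bath Hamiltonian and the system-bath coupling. The linear part contains control-dependent errors such as miscalibrated amplitudes and axes. The same $V$ acts throughout the circuit.

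The impossibility results use only the subset $\mathcal H_{\rm deph}(\delta)$ of constant dephasing uncertainties
$$
V=P\otimes B_0+P^\perp\otimes B_1,\qquad P=|0\rangle\langle0|,\quad P^\perp=I-P. \tag{3}
$$
For a qubit this is the uncertainty $\sigma_z\otimes B+I\otimes H_B$ of the numerical example in [1].

The letters $c,C,K_0,x_0$ denote positive constants that depend only on $d$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

## III. Fidelity

### A. Design goal

We leave the final bath unitary free, as in the last appendix of [1]. The worst-case error of a control for the target $W$ is
$$
\mathcal E(T,W)=\sup_{V\in\mathcal H_{\rm unc}(\delta)}\ \min_{W_B\ \rm unitary}\|U(T)-W\otimes W_B\| . \tag{4}
$$
Restricting the supremum to $\mathcal H_{\rm deph}(\delta)$ defines $\mathcal E_{\rm deph}\le\mathcal E$.

The corresponding worst-case fidelity over all pure system-bath inputs, entangled or not, is exactly $\max(1-\mathcal E^2/2,0)$. Indeed, a unitary $A$ satisfies $\mathrm{Re}\langle\psi|A|\psi\rangle=1-\frac12\|(A-I)\psi\|^2$, its numerical range is convex, and $W_B$ absorbs any phase.

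### B. Lifetime

Let $T_*(\eta)$ be the supremum of the times $T$ for which some admissible control and some target give $\mathcal E(T,W)\le\eta$. Nothing is required at intermediate times. Define $T_*^{\rm per}(\eta)$ in the same way, using only controls of period $T_p\le1/\delta$ and times $T$ that are multiples of $T_p$. Set
$$
\eta_0=1/(200d^2).
$$

## IV. Robust Performance Limit

### A. Main results

**Theorem 1 (Achievable performance).** *Let $K\ge K_0$ and $K\ln K\le cx$. There is a gate time $T_g\le C(K\ln K)^2/\Omega$ with the following property. For every sequence of unitaries $W_1,W_2,\dots$ on $S$ there is a piecewise smooth admissible control such that, for all $L\ge1$,*
$$
\mathcal E(LT_g,\;W_L\cdots W_1)\;\le\;C\,\frac{K\ln K}{x}+C\,L\,e^{-cK}. \tag{5}
$$
*For given $d$, $\Omega$ and $K$, the waveform of gate $\ell$ depends only on $W_\ell$ and the product $W_{\ell-1}\cdots W_1$.*

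**Theorem 2 (Limit for every control).** *Let $x\ge x_0$. If an admissible control has $\mathcal E_{\rm deph}(T,W)\le\eta_0$ for some unitary $W$, then*
$$
\ln(\Omega T)\le Cx^2\ln x .
$$

**Theorem 3 (Limit for repeated waveforms).** *If in addition the control has period $T_p$ and $T$ is a multiple of $T_p$, then*
$$
\ln(\Omega T)\le C(1+\Omega T_p)\ln x .
$$

**Corollary.** *Fix $0<\eta\le\eta_0$. For $x$ sufficiently large in terms of $d$ and $\eta$,*
$$
\frac{c\,\eta\,x}{\ln x}\le\ln\big(\Omega T_*^{\rm per}(\eta)\big)\le Cx\ln x,
\qquad
\frac{c\,\eta\,x}{\ln x}\le\ln\big(\Omega T_*(\eta)\big)\le Cx^2\ln x .
$$

For the lower bounds, take $K$ to be a small multiple of $\eta x/\ln x$ in (5), and take all $W_\ell=I$. The control of Sec. VI is then periodic, with period at most $CK\ln K/\Omega\le1/\delta$.

### B. Sketch of proof

An evolution that nearly commutes with a clock matrix and a shift matrix acts almost trivially on the system. Theorem 1 protects dressed versions of these two matrices by two different gaps.

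The clock matrix labels the levels of a strong field and is protected by a gap of order $\Omega$. A slow cycle permutes these levels. The propagator of the cycle is then close to a shift matrix, whose eigenvalues are well separated, and this second gap protects the shift. The latter mechanism is familiar from prethermal time crystals [9], and nested drives appear in continuous decoupling [13].

The difficulty is to close the cycle, because reordering the levels of a static field forces a level crossing. We reorder them as quasienergies instead. Two static fields that differ by a $4\pi$ rotation per period have the same Floquet operator. The belt trick connects them through periodic drives that all share this Floquet operator, so no gap closes. The errors are then controlled by iterated averaging in the manner of Neishtadt and Nenciu [14], in discrete time [15].

For Theorem 2, we first show that a bath level with a strong, system-dependent damping acts as a narrow filter that reveals the stored state under every control. Such a level lies far outside the uncertainty set. However, a control that survives for time $T$ must hide the state from weak, undamped levels to an accuracy that is a negative power of $T$. Analytic continuation in the level energies carries this accuracy to the filter, with a loss of $x^{-2}$ in the exponent. Theorem 3 uses a simpler continuation of the Floquet eigenvalues.

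## V. Interpretations

### A. Growth of the error

Take $K=C\ln(Lx)$ in Theorem 1, which is allowed for large $x$ and $L\le e^{cx/\ln x}$. Then
$$
\mathcal E\le C\,\frac{\delta}{\Omega}\,\ln(Lx)\,\ln\ln(Lx),
$$
and $\Omega T_g$ is polylogarithmic in $Lx$.

The first term of (5) is the mismatch between bare and dressed operators at the two ends of the circuit. Like a preparation or readout error, it is paid once. Only the second term accumulates. For a single gate the first term dominates, and the gates of [4] are more accurate.

### B. Coherence plateaus

The plateau of [8] is exact for Gaussian dephasing with a hard cutoff and ideal pulses. Finite pulse widths are treated there to leading order. Theorem 2 shows that, with bounded fields, no plateau at error $\eta_0$ holds uniformly over bounded dephasing baths, however weak they are. The bath that defeats a control depends on that control, and its dimension grows with $T$.

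### C. Emergent symmetries

Friedman *et al.* [12] argued from numerical evidence that driving a zero-dimensional system cannot produce two anticommuting emergent symmetries. For norm-bounded baths, our results make this quantitative. Two operators close to an anticommuting pair can be conserved for a time $e^{cx/\ln x}/\Omega$, but no bounded drive conserves them indefinitely for all such baths.

## VI. Robust Control Design

Use units with $\Omega=2$. Define
$$
h_0=\sum_{j=0}^{d-1}\frac jd|j\rangle\langle j|,\qquad
\sigma_z=|0\rangle\langle0|-|1\rangle\langle1|,\qquad
\sigma_x=|0\rangle\langle1|+|1\rangle\langle0|.
$$
Let $X|j\rangle=|j-1 \bmod d\rangle$, and write $X=e^{-i\Phi}$ with $\Phi$ Hermitian and $\|\Phi\|\le\pi$. Every slow change uses the switch
$$
s(t)=\big(1+e^{-\sinh(\rho t/K)}\big)^{-1},\qquad t=-m,\dots,m. \tag{6}
$$
The small constant $\rho$ and the integer $m\le CK\ln K$, a multiple of $d$, are fixed in Appendix A.

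### A. Reordering the levels

Put $\sigma(s)=\cos(\pi s)\sigma_z+\sin(\pi s)\sigma_x$. Let $H_1(s,\theta)$ be the Hamiltonian that generates the path
$$
e^{-i\theta\sigma_z/2}\,e^{i\theta\sigma(s)/2}\,e^{-i\theta h_0},\qquad 0\le\theta\le2\pi. \tag{7}
$$
It has norm at most 2 for real $s$. The path ends at $e^{-2\pi ih_0}$ for every complex $s$. At the two ends of the family the field is static:
$$
H_1(0,\theta)=h_0,\qquad H_1(1,\theta)=h_1:=h_0+\sigma_z.
$$
*Stage 1* applies $H_1(s(t),\cdot)$ for time $2\pi$, for each $t=-m,\dots,m-1$ in turn.

### B. Returning the field

The diagonal matrices $h_1$ and $X^\dagger h_0X$ both order the levels, from the bottom, as $1,2,\dots,d-1,0$. Hence
$$
h(s)=(1-s)h_1+sX^\dagger h_0X,\qquad 0\le s\le1,
$$
has gaps at least $1/d$ and spectrum in $[-1,1]$. For Hermitian $\Theta$ with $\|\Theta\|\le1$, put
$$
G(s)=e^{-is\Theta}e^{-is\Phi},\qquad H_2(s)=G(s)h(s)G(s)^{-1}.
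$$
This family runs from $h_1$ to $e^{-i\Theta}h_0e^{i\Theta}$. *Stage 2* applies $H_2(s(t))$ for unit time, for each $t=-m,\dots,m-1$. Stage 1 followed by Stage 2 is a *block* with parameter $\Theta$.

### C. Gates

Let $R_0=I$ and $R_\ell=W_\ell\cdots W_1$. Write $R_\ell=R_{\ell-1}e^{-i\Xi}$ with $\Xi$ Hermitian and $\|\Xi\|\le\pi$, and put
$$
R(k)=R_{\ell-1}e^{-is(k)\Xi},\qquad \Theta(k)=\big(s(k+1)-s(k)\big)\Xi. \tag{8}
$$
Gate $\ell$ consists of $2m$ blocks, indexed by $k=-m,\dots,m-1$. Block $k$ has parameter $\Theta(k)$, and each of its fields $H$ is replaced by $R(k)HR(k)^\dagger$. The gate time is $T_g=4m^2(2\pi+1)$.

## VII. Concluding Remarks and Outlook

In a system of fixed dimension with a norm-bounded environment, the errors of successive gates need not add. With bounded fields alone, the total error can grow almost logarithmically with circuit length, for nearly exponentially many gates. This protection cannot be made permanent at any finite value of $\Omega/\delta$.

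Three questions remain open.

- **Aperiodic controls.** We expect the lower bound in (1) to have the correct power of $x$, but have proved this only for periods at most $1/\delta$.
- **Restricted controls.** The construction uses arbitrary system Hamiltonians and history-dependent waveforms. We do not know whether a fixed gate library can do as well.
- **Many qubits.** A version for local fields and local uncertainty would need bounds that replace the global norm $\delta$ by local norms.

## Appendix A: Proof of Achievable Performance

Notation is local to each appendix.

### 1. Averaging in discrete time

The following is a version of the exponential adiabatic theorem [14,15]. We prove it because we need constants independent of the bath.

**Lemma 1.** *Let $p_0,\dots,p_{d-1}$ be orthogonal projectors with sum $I$, and let $g>0$. There are $\epsilon_0,c,C,K_0>0$, depending only on $d$ and $g$, with the following property. Let $K\ge K_0$, and let $M(t)$ be holomorphic for $|\mathrm{Im}\,t|<K$ and unitary for real $t$. Suppose that:*

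*(i) $\|M(t)-\sum_j\mu_j(t)p_j\|\le\epsilon_0$, where the $\mu_j$ are continuous, $\frac12\le|\mu_j|\le2$, and $|\mu_i-\mu_j|\ge g$ for $i\ne j$.*

*(ii) For a positive integer $m$ and unitaries $M_\pm$, we have $\|M(t)-M_\pm\|\le e^{-K}$ on the discs $|t\mp m|<K$.*

*Let $P_j^\pm$ be the spectral projector of $M_\pm$ for the eigenvalues within $g/3$ of $\mu_j(\pm m)$. Then $\mathcal U=M(m-1)\cdots M(-m)$ satisfies*
$$
\|P_j^+\,\mathcal U-\mathcal U P_j^-\|\le Cm\,e^{-cK}.
$$

*Proof.* Let $P_j(t)$ be the Riesz projector of $M(t)$ for the circle of radius $g/3$ about $\mu_j(t)$. It is holomorphic and within $C\epsilon_0$ of $p_j$. The operator $Q_0=\sum_jP_jp_j$ is within $C\epsilon_0$ of $I$ and obeys $P_jQ_0=Q_0p_j$. So $Q_0^{-1}MQ_0$ is block diagonal with respect to the $p_j$. Put
$$
M_0(t)=Q_0(t+1)^{-1}M(t)Q_0(t).
$$
On the disc of radius $K-1$ about any real point, the off-diagonal part of $M_0$ has norm at most $e_0=C\epsilon_0$. On the discs about $\pm m$, (ii) makes $Q_0$ constant up to $Ce^{-K}$, so there we may take $e_0=Ce^{-K}$.

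Suppose $M_n=D_n+O_n$, with $D_n$ block diagonal and within $C\epsilon_0$ of $\sum_j\mu_jp_j$, and with $O_n$ off-diagonal of norm at most $e_n$. On off-diagonal operators, the map $S\mapsto[D_n,S]$ is a small perturbation of multiplying block $(i,j)$ by $\mu_i-\mu_j$. Hence $[D_n,S_n]=-O_n$ has a unique off-diagonal solution. It is holomorphic, and $\|S_n\|\le Ce_n$. Define
$$
M_{n+1}(t)=(I+S_n(t+1))^{-1}M_n(t)(I+S_n(t)).
$$
Since $M_n(I+S_n)=(I+S_n)D_n+O_nS_n$,
$$
M_{n+1}(t)-D_n(t)=(I+S_n(t+1))^{-1}\Big[\big(S_n(t)-S_n(t+1)\big)D_n(t)+O_n(t)S_n(t)\Big].
$$
Reduce the radius of the disc by $r$. Cauchy's estimate bounds the right side by $Ce_n(1/r+e_n)$. For a large constant $r$ and small $\epsilon_0$, this is at most $e_n/4$. We may therefore take $e_{n+1}=e_n/2$, and the total change in $D_n$ is at most $e_0$.

Carry out $N=\lfloor K/2r\rfloor$ steps. The functions constructed do not depend on the center of the disc. Put $Q=Q_0(I+S_0)\cdots(I+S_{N-1})$ and $Y=Qp_jQ^{-1}$. For real $t$,
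$$
\|Y(t+1)M(t)-M(t)Y(t)\|=\|Q(t+1)[p_j,M_N(t)]Q(t)^{-1}\|\le C2^{-N}.
$$
The smaller value of $e_0$ near $\pm m$ gives $\|Y(\pm m)-P_j^\pm\|\le Ce^{-K}$. Telescoping over the $2m$ unitary factors finishes the proof. ∎

### 2. The switch

The function $(1+e^{-\sinh w})^{-1}$ has no pole in $|\mathrm{Im}\,w|\le1$. In that strip $|\mathrm{Re}\sinh w|\ge\frac12|\sinh\mathrm{Re}\,w|$, so the function approaches 0 and 1 doubly exponentially and has bounded derivative. Thus, for $\rho\le1$ and $|\mathrm{Im}\,t|<K$,
$$
\mathrm{dist}(s(t),[0,1])\le C\rho,\qquad |s(t+1)-s(t)|\le C/K. \tag{A1}
$$
Fix $\rho$ so small that, throughout the strip, the eigenvalues of $e^{-ih(s(t))}$ have moduli in $[\frac12,2]$ and are separated by $1/(2d)$. Then choose a multiple $m\le CK\ln K$ of $d$ such that, in the strip,
$$
|s(t)|\le e^{-2K}\ \text{ if }\mathrm{Re}\,t\le-m+K+1,\qquad
|1-s(t)|\le e^{-2K}\ \text{ if }\mathrm{Re}\,t\ge m-K-1. \tag{A2}
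$$
The hypothesis of Theorem 1 makes $m\delta$ as small a constant as we wish. Powers of $m$ will be absorbed into $e^{-cK}$.

We apply Lemma 1 three times. In each case $M(t)$ is a bounded holomorphic function of $\big(s(t),\,s(t+1)-s(t)\big)$ on a fixed neighborhood of $[0,1]\times\{0\}$. Hypothesis (ii) then follows from (A2) and Cauchy's estimate. For this purpose we extend $V$ complex-affinely, so that $\|V(h)\|\le C\delta(1+\|h\|)$.

### 3. One block

Let $p_j=|j\rangle\langle j|$, $\zeta=e^{2\pi i/d}$ and $Z=\sum_j\zeta^jp_j$. Let $P_j(V)$ be the spectral projector of $h_0+V(h_0)$ near $p_j$. Put
$$
Z(V)=\sum_j\zeta^jP_j(V),\qquad\text{so that}\qquad\|Z(V)-Z\|\le C\delta .
$$
For an invertible system operator $R$, define $V^R(h)=R^{-1}V(RhR^{-1})R$. Then $(V^R)^{R'}=V^{RR'}$. Let $B(V,\Theta)$ be $e^{i\Theta}$ times the true propagator of a block.

*Stage 1.* Let $M(t)$ be the true propagator of step $t$. By (7) and (A1), it is within $C\delta$ of $\sum_j\zeta^{-j}p_j$ throughout the strip. Its limits are
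$$
M_-=e^{-2\pi i(h_0+V(h_0))},\qquad M_+=e^{-2\pi i(h_1+V(h_1))}.
$$
By Lemma 1, Stage 1 carries $P_j(V)$ to the spectral projector of $h_1+V(h_1)$ near $p_j$, with error $Ce^{-cK}$.

*Stage 2.* Its propagator is $G(s(m))\,M(m-1)\cdots M(-m)\,G(s(-m))^{-1}$. Here, with $s=s(t)$ and $s'=s(t+1)$,
$$
M(t)=G(s')^{-1}G(s)\,\exp\!\big(-i[h(s)+V^{G(s)}(h(s))]\big). \tag{A3}
$$
This is within $C(\delta+1/K)$ of $e^{-ih(s)}$. With $V'=V^{\exp(-i\Theta)}$, its limits are
$$
M_-=e^{-i(h_1+V(h_1))},\qquad M_+=X^\dagger e^{-i(h_0+V'(h_0))}X .
$$
So $P_j^-$ is the projector at which Stage 1 ended, and $P_j^+=X^\dagger P_{j-1}(V')X$. Also $e^{i\Theta}G(1)=X$. Lemma 1 and Stage 1 together give
$$
\|P_{j-1}(V')B(V,\Theta)-B(V,\Theta)P_j(V)\|\le Ce^{-cK}.
$$
Summing over $j$ with weights $\zeta^{j-1}$,
$$
\|Z(V')B(V,\Theta)-\zeta^{-1}B(V,\Theta)Z(V)\|\le Ce^{-cK}. \tag{A4}
$$

In particular, the system unitary $B(0,0)$ is within $Ce^{-cK}$ of a unitary $\hat X$ that sends each $|j\rangle$ to a phase times $|j-1\rangle$. The eigenvalues $\mu_j$ of $\hat X$ are the $d$-th roots of a single phase. We also have
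$$
\|B(V,\Theta)-\hat X\|\le C\big(m\delta+\|\Theta\|+e^{-cK}\big). \tag{A5}
$$
This holds even for non-Hermitian $\Theta$ with $\|\Theta\|\le1$ and complex-affine $V$ with $\|V(h)\|\le C\delta(1+\|h\|)$. To see it, compare each factor of $B$ with its unitary value at $V=0$, $\Theta=0$. A factor of Stage 1 changes by at most $C\delta$. Since
$$
G(s')^{-1}G(s)=e^{is'\Phi}e^{i(s'-s)\Theta}e^{-is\Phi},
$$
a factor (A3) changes by at most $C(\delta+|s'-s|\,\|\Theta\|)$. The increments $|s'-s|$ sum to at most 1. The remaining end factors change by at most $C\|\Theta\|$. This proves (A5).

### 4. The circuit

Block $k$ of gate $\ell$ has propagator $R(k+1)M(k)R(k)^\dagger$, where now
$$
M(k)=B\big(V^{R(k)},\Theta(k)\big).
$$
Let $U_\ell$ be the propagator of the whole gate. By (A2), $\bar U_\ell=R_\ell^\dagger U_\ell R_{\ell-1}$ is within $Ce^{-K}$ of $M(m-1)\cdots M(-m)$. Apply (A4) to each factor and use $\zeta^{2m}=1$. This gives
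$$
\|Z(V^{R_\ell})\bar U_\ell-\bar U_\ell Z(V^{R_{\ell-1}})\|\le Ce^{-cK}. \tag{A6}
$$

The function $M(k)$ is holomorphic for $|\mathrm{Im}\,k|<K$. By (A1) and (A5) it stays within $C(m\delta+1/K)$ of $\hat X$. Its limits are $B(V^{R_{\ell-1}},0)$ and $B(V^{R_\ell},0)$. Let $\Pi_j(V)$ be the spectral projector of $B(V,0)$ near $\mu_j$, and put $X(V)=\sum_j\mu_j\Pi_j(V)$. By (A5),
$$
\|X(V)-\hat X\|\le C(m\delta+e^{-cK}).
$$
Lemma 1, applied with the eigenprojectors of $\hat X$, gives
$$
\|X(V^{R_\ell})\bar U_\ell-\bar U_\ell X(V^{R_{\ell-1}})\|\le Ce^{-cK}. \tag{A7}
$$

The relations (A6) and (A7) telescope over $\ell$. We replace dressed operators by bare ones only at the two ends. Then $\bar U=R_L^\dagger U(LT_g)$ satisfies
$$
\|[Z,\bar U]\|,\ \|[\hat X,\bar U]\|\le\epsilon:=C(m\delta+Le^{-cK}).
$$
Averaging $\bar U$ over conjugation by the $d^2$ operators $\hat X^aZ^b$ gives $I\otimes Y$, with $Y=\mathrm{Tr}_S\bar U/d$. Hence $\|\bar U-I\otimes Y\|\le2d\epsilon$. The singular values of $Y$ are then within $2d\epsilon$ of 1. A unitary polar factor $W_B$ of $Y$ therefore obeys $\|\bar U-I\otimes W_B\|\le4d\epsilon$, which is (5). ∎

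## Appendix B: Proof of the Limit for Every Control

### 1. Setup

Subtracting a scalar from $H_S(t)$ does not change $\mathcal E_{\rm deph}$. After doing so and rescaling time, we may assume
$$
\langle0|H_S(t)|0\rangle=0,\qquad\|H_S(t)\|\le1,\qquad\delta=1/(2x).
$$
The hypothesis, applied to $V$ and to $V=0$, gives
$$
\|[A,\,U_S(T)^\dagger U(T)]\|\le4\eta_0 \tag{B1}
$$
for all $V\in\mathcal H_{\rm deph}(\delta)$ and all system operators $A$ with $\|A\|\le1$.

Suppose that $\ln T\ge C_*\delta^{-2}\ln(1/\delta)$. We derive a contradiction for large $C_*$ and small $\delta$. Divide $[0,T]$ into $n=\lfloor T^{1/4}\rfloor$ windows of length $\tau=T/n$, and put
$$
\mathbb L=\frac{2\pi}\tau\mathbb Z,\qquad N=\Big\lfloor\frac{\delta\tau}{40\pi}\Big\rfloor,\qquad b=\frac{2\pi N}\tau,\qquad f(\nu)=\Big(1-\frac{|\nu|}b\Big)_+ .
$$
Then $\delta/40\le b\le\delta/20$, $\sum_{\omega\in\mathbb L}f(\omega)=N$, and $n/\sqrt N\le\delta^{10}$.

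In Secs. B2–B4 we fix one window and regard it as a circle. On its $L^2$ space, $D=i\partial_t$ has the orthonormal eigenfunctions $e_\nu=\tau^{-1/2}e^{-i\nu t}$, $\nu\in\mathbb L$. The functions $u_i(t)=\langle0|U_S(t)|i\rangle$ form a unit vector with derivative of norm at most 1. Define a contraction $O$ into this $L^2$ space by
$$
O\big(|i\rangle\otimes|\omega\rangle\big)=\sqrt{f(\omega)}\,u_ie_\omega,\qquad\omega\in\mathbb L,\ |\omega|<b .
$$
For $z\in b\mathbb Z$, put $G_z=O^\dagger f(D-z)O$ and $a(z)=\|G_z\|_{\rm F}$, the Frobenius norm.

### 2. A narrow filter reveals the state

Let $\mathcal A$ consist of the real and imaginary parts of the $d^2$ clock-and-shift unitaries. Its elements are Hermitian and have norm at most 1.

**Lemma 2.** *For each $z$, some $A\in\mathcal A$ satisfies $\|[A,G_z]\|_{\rm F}\ge a(z)/2$.*

*Proof.* The system blocks of $G_z$ are $G_{ij}=\mathsf H_i^\dagger\mathsf H_j$, where
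$$
\mathsf H_i(\nu,\omega)=\sqrt{f(\nu)f(\omega)}\,\langle e_{z-\nu},u_ie_\omega\rangle .
$$
The inner product depends only on $\nu+\omega$, so $\mathsf H_i$ is symmetric. Hence $\mathsf H_i\mathsf H_i^\dagger=\overline{G_{ii}}$, and
$$
\|G_{ij}\|_{\rm F}^2=\mathrm{Tr}\big(\mathsf H_i\mathsf H_i^\dagger\mathsf H_j\mathsf H_j^\dagger\big)=\mathrm{Tr}(G_{ii}G_{jj}).
$$
This is a relative of Sussman's identity for ambiguity functions [16]. Summing over $i,j$ gives $\|G_z\|_{\rm F}=\|\mathrm{Tr}_SG_z\|_{\rm F}$. The mean of $\|[W,G_z]\|_{\rm F}^2$ over the clock-and-shift unitaries $W$ is therefore
$$
2\|G_z\|_{\rm F}^2-\tfrac2d\|\mathrm{Tr}_SG_z\|_{\rm F}^2\ge a(z)^2 .
$$
Take the real or imaginary part of a maximizing $W$. ∎

Put $\varpi(\nu)=(1+\nu^2/b^2)^{-1}$.

**Lemma 3.** *There is $z\in b\mathbb Z$ with $|z|\le7$ such that*
$$
a(z)\ge c\,\delta\sqrt N,\qquad\|O^\dagger\varpi(D-z)O\|_{\rm F}\le C\,a(z).
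$$

*Proof.* Let $\mu(\nu)=\sum_i|\tau^{-1}\int u_ie^{i\nu t}dt|^2$, a probability distribution on $\mathbb L$. Parseval's identity, allowing for one jump of $u$ on the circle, gives
$$
\sum_\nu\mu(\nu)|e^{i\nu s}-1|^2\le s^2+4s/\tau .
$$
Averaging over $0\le s\le\frac12$ shows that $\mu(|\nu|<4)\ge\frac12$.

Now $\mathrm{Tr}\,G_z=\sum_{\nu,\omega}f(\nu)f(\omega)\mu(z-\nu-\omega)$, and the translates of $f$ by $b\mathbb Z$ sum to 1. Thus
$$
\sum_z\mathrm{Tr}\,G_z=N,\qquad\sum_{|z|\le5}\mathrm{Tr}\,G_z\ge N/2 .
$$
Each $G_z$ has rank below $2dN$, so some $|z_0|\le5$ has $a(z_0)\ge c\delta\sqrt N$. Since $0\le G_z\le I$, we also have $\sum_za(z)^2\le N$.

Choose $z$ to maximize $a(z)\,\delta^{(|z|-5)_+}$. Then $a(z)\ge a(z_0)$, and $|z|\le7$ for small $\delta$. Put $k_0=1/(b\ln(1/\delta))$. Maximality gives $a(z+kb)\le e\,a(z)$ for $|k|\le k_0$. By the Cauchy–Schwarz inequality, for small $\delta$,
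$$
\sum_{|k|>k_0}\frac{a(z+kb)}{k^2}\le C\sqrt N\,k_0^{-3/2}\le a(z).
$$
Finally, $\varpi(\nu)\le C\sum_k(1+k^2)^{-1}f(\nu-kb)$, and the Frobenius norm is monotone on positive matrices. ∎

Fix this $z$ and write $a=a(z)$. Hölder's inequality for Schatten norms gives, for any bounded operator $Y$,
$$
\|O^\dagger\varpi(D-z)^{1/2}\,Y\,\varpi(D-z)^{1/2}O\|_{\rm F}\le C\|Y\|\,a. \tag{B2}
$$

### 3. Realizing the filter with a damped level

For a small constant $\kappa$, put $\gamma=\kappa b$ and $\Gamma=1/(\kappa^3b)$. For $|y-z|\le b$, set $w_1=y-i\gamma$ and $w_2=-i\Gamma$, and define
$$
\mathcal R_y=\langle0|\big(D-H_S-w_1P-w_2P^\perp\big)^{-1}|0\rangle,\qquad F_y=O^\dagger\mathcal R_yO,
$$
$$
\mathsf G=\frac1{2\pi i}\int f(y-z)\,\big(F_y^\dagger-F_y\big)\,dy .
$$
The inverse exists and has norm at most $1/\gamma$, because the operator being inverted has imaginary part at least $\gamma$.

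**Lemma 4.** *For a sufficiently small constant $\kappa$, we have $\|\mathsf G\|_{\rm F}\le2a$, and some $A\in\mathcal A$ satisfies $\|[A,\mathsf G]\|_{\rm F}\ge a/4$.*

*Proof.* The Schur complement formula gives $\mathcal R_y=(D-y+i\gamma-\Sigma)^{-1}$, where
$$
\Sigma=\langle0|H_SP^\perp\big(D-P^\perp H_SP^\perp+i\Gamma\big)^{-1}P^\perp H_S|0\rangle,\qquad\|\Sigma\|\le\kappa^3b .
$$
With $r_y=(D-y+i\gamma)^{-1}$, we get $\mathcal R_y=r_y+r_y\Sigma'r_y$ and $\|\Sigma'\|\le2\kappa^3b$. We have $|\nu-y+i\gamma|^{-2}\le C\gamma^{-2}\varpi(\nu-z)$ and $\int f=b$. By (B2), the terms $r_y\Sigma'r_y$ therefore contribute at most $C\kappa a$ to $\mathsf G$.

The terms $r_y$ contribute $O^\dagger(f*p_\gamma)(D-z)O$, where $p_\gamma(\nu)=\gamma/[\pi(\nu^2+\gamma^2)]$. For $|\nu|\le2b$, the Lipschitz bound on $f$ gives $|f*p_\gamma-f|\le C\kappa\ln(1/\kappa)$. For $|\nu|>2b$, the difference is at most $C\gamma b/\nu^2$. So $|f*p_\gamma-f|\le C\sqrt\kappa\,\varpi$, and (B2) yields
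$$
\|\mathsf G-G_z\|_{\rm F}\le C\sqrt\kappa\,a .
$$
The constant is independent of $\kappa$. Choose $\kappa$ to make the right side at most $a/8$, and apply Lemma 2. ∎

From now on $\kappa$ is fixed.

### 4. A family of baths

The bath has basis vectors $|\omega\rangle$, for $\omega\in\mathbb L$ with $|\omega|\le2b$, and one further vector $|*\rangle$. Its dimension is $d_B=4N+2$. Put $H_B=\sum_\omega\omega|\omega\rangle\langle\omega|$, so that $e^{-i\tau H_B}=I$. Write
$$
\|\cdot\|_{\rm av}=\|\cdot\|_{\rm F}/\sqrt{d\,d_B}.
$$

Draw the following independently, and call the collection $\xi$:

- a center $\omega_c$, uniform on $\mathbb L\cap[-b,b]$;
- uniform signs $\varepsilon_\omega$;
- a frequency $y$, with density $f(y-z)/b$.

Define the isometry $J|\omega\rangle=\varepsilon_\omega|\omega+\omega_c\rangle$ for $|\omega|<b$, and the unit vector $|\beta\rangle=N^{-1/2}\sum_\omega\sqrt{f(\omega)}\,J|\omega\rangle$. The maps
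$$
\varphi_k(\lambda)=\frac{\lambda}{\mathrm{Im}(1/w_k)+\lambda\,\mathrm{Re}(1/w_k)},\qquad k=1,2,
$$
preserve the lower half-plane and satisfy $\varphi_k(-i)=w_k$. Put
$$
V_\xi(\lambda)=H_B+\big(\omega_c+\varphi_1(\lambda)P+\varphi_2(\lambda)P^\perp\big)\otimes|*\rangle\langle*|+\delta^2P\otimes\big(|*\rangle\langle\beta|+|\beta\rangle\langle*|\big).
$$
We have $\mathrm{Im}(1/w_k)\ge c\delta$ and $|\mathrm{Re}(1/w_k)|\le C/\delta$. So there is $r=c\delta^2$ such that $|\varphi_k(\lambda)|\le\delta/8$ for $|\lambda|\le r$. For real $|\lambda|\le r$, it follows that $V_\xi(\lambda)\in\mathcal H_{\rm deph}(\delta/2)$. Since $V_\xi(\lambda)-H_B$ has rank at most $2d$, we then also have
$$
\|V_\xi(\lambda)-H_B\|_{\rm av}\le C\delta/\sqrt N. \tag{B3}
$$

Let $\widetilde U_\xi(\lambda)$ be the propagator across the window, in the interaction picture of $U_S$. It is a holomorphic contraction for $\mathrm{Im}\,\lambda<0$. It extends continuously to $[-r,r]$, uniformly in $\xi$.

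**Lemma 5.** $\ \big\|\widetilde U_\xi(-i)-I+2\pi i\,(\delta^4/b)\,JF_yJ^\dagger\big\|_{\rm av}\le C\delta^4.$

*Proof.* Put $g=\delta^2$, and consider an input with no $|*\rangle$ component. Let $\psi(t)$ be the component of the state on the vectors $|\omega\rangle$, in the interaction picture of $U_S\otimes e^{-itH_B}$. Let $e^{-i\omega_ct}\chi(t)$ be the $|*\rangle$ component in the laboratory frame. Put $o(t)=e^{i\omega_ct}\langle0,\beta|\,\big(U_S(t)\otimes e^{-itH_B}\big)$. Then
$$
i\dot\psi=g\,o(t)^\dagger\langle0|\chi\rangle,\qquad
\big(i\partial_t-H_S-w_1P-w_2P^\perp\big)\chi=g\,|0\rangle\,o(t)\psi .
$$
As a map from vectors to $L^2$ functions, $o$ equals $\mathcal O=(2\pi/b)^{1/2}OJ^\dagger$.

Let $\mathcal R^{\rm c}$ be defined like $\mathcal R_y$, with zero initial data in place of periodic boundary conditions. The homogeneous equation decays at rate at least $\gamma$, so $\|\mathcal R^{\rm c}\|\le1/\gamma$.

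Let $\mathcal K$ be the Volterra operator with kernel $-i\,o(t)o(t')^\dagger$ for $t'<t$. The modulus of this kernel is at most the nonnegative Fejér kernel $N^{-1}\sum_\omega f(\omega)e^{-i\omega(t-t')}$. Its integral over a period is $2\pi/b$, so $\|\mathcal K\|\le2\pi/b$.

Eliminating $\chi$ gives
$$
\psi_{\rm out}=\Big[I-ig^2\mathcal O^\dagger\mathcal R^{\rm c}\big(I-g^2\mathcal K\mathcal R^{\rm c}\big)^{-1}\mathcal O\Big]\psi_{\rm in}.
$$
Dropping the inverse factor costs at most $Cg^4/(b\gamma)^2\le C\delta^4$ in operator norm.

The operator $\mathcal R^{\rm c}-\mathcal R_y$ has rank at most $d$, because two solutions with the same source differ by a homogeneous solution. The blocks of $\widetilde U_\xi(-i)-I$ that involve $|*\rangle$ have total rank at most $2d$. Both corrections contribute at most $C/\sqrt N\le C\delta^{10}$ in $\|\cdot\|_{\rm av}$. ∎

### 5. A constant uncertainty can switch baths

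The next lemma uses a band-limited form of Howland's clock [17].

**Lemma 6.** *In each window choose either $H_B$ or some $V_\xi(\lambda)$ with real $|\lambda|\le r$. Let $U(t)$ be the propagator for this piecewise constant uncertainty $V(t)$. Then, for all $A\in\mathcal A$,*
$$
\|[A,U_S(T)^\dagger U(T)]\|_{\rm av}\le5\eta_0 .
$$

*Proof.* Add a clock to the bath. Its states are the trigonometric polynomials with frequencies in $[-\delta/2,\delta/2]$, on a circle of length $T$ with coordinate $q$. Let $\Pi$ be the projector onto these states. The constant operator
$$
V^\sharp=-i\partial_q+\Pi\,V(q)\,\Pi
$$
belongs to $\mathcal H_{\rm deph}(\delta)$. Let $U^\sharp$ be its propagator under the given control.

Let $\phi$ be the Fejér kernel of the largest degree allowed, normalized in $L^2$. It obeys $\int_{|q|>s}|\phi|^2\le C(1+\delta s)^{-3}$. Define isometries $\iota_t\psi=\psi\otimes\phi(\cdot-t)$.

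The operator $\iota_tU(t)$ solves the Schrödinger equation of $U^\sharp$ with residual $\Pi\,[V(t)-V(q)]\,\iota_tU(t)$. The bracket vanishes when $q$ and $t$ lie in the same window. By (B3), the residual has $\|\cdot\|_{\rm av}$ at most
$$
C\delta N^{-1/2}\big(1+\delta\,\mathrm{dist}(t,\tau\mathbb Z)\big)^{-3/2}.
$$
Its integral over $[0,T]$ is at most $Cn/\sqrt N\le C\delta^{10}$. Duhamel's formula gives $\|U^\sharp(T)\iota_0-\iota_TU(T)\|_{\rm av}\le C\delta^{10}$. Now apply (B1) to $V^\sharp$. ∎

### 6. Accumulation and analytic continuation

Choose the uncertainty independently in each window. With probability $\frac12$, take $H_B$, whose interaction-picture propagator is $I$. Otherwise take $V_\xi(\lambda)$, with $\lambda$ uniform on $[-r,r]$ and $\xi$ drawn using that window's value of $z$. Let $\widetilde U_k$ be the resulting random unitary for window $k$.

For $A\in\mathcal A$, put $A_0=A$ and $A_k=\mathbb E\,\widetilde U_kA_{k-1}\widetilde U_k^\dagger$. These operators are Hermitian contractions. Lemma 6, applied with $H_B$ in all windows after the $k$-th, gives
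$$
\|A_k-A\|_{\rm av}\le5\eta_0\qquad\text{for every }k. \tag{B4}
$$
Unitary conjugation preserves $\|\cdot\|_{\rm av}$, so
$$
\mathbb E\,\|\widetilde U_kA_{k-1}\widetilde U_k^\dagger-A_k\|_{\rm av}^2=\|A_{k-1}\|_{\rm av}^2-\|A_k\|_{\rm av}^2 .
$$
The sum of these quantities over $k$ and $A$ is at most $2d^2$. In some window $k$, each of them is therefore at most $2d^2/n$.

Fix that window, take the $A$ supplied for it by Lemma 4, and put $A'=A_{k-1}$. The outcome $\widetilde U_k=I$ shows that $\|A'-A_k\|_{\rm av}^2\le4d^2/n$. The other outcomes then give
$$
\frac1{2r}\int_{-r}^r\Psi(\lambda)^2\,d\lambda\le\frac{16d^2}n,\qquad
\Psi(\lambda)^2:=\mathbb E_\xi\|[A',\widetilde U_\xi(\lambda)]\|_{\rm av}^2 .
$$

In the lower half-plane, $\Psi\le2$ is the norm of a holomorphic function with values in a Hilbert space. Hence $\ln(\Psi/2)$ is subharmonic and nonpositive. The Poisson inequality and the concavity of the logarithm give
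$$
\ln\frac{\Psi(-i)}2\le\int_{-r}^r\ln\frac{\Psi(\lambda)}2\,\frac{d\lambda}{\pi(1+\lambda^2)}\le\frac r{2\pi}\ln\frac{4d^2}n .
$$
Since $r=c\delta^2$, a large enough $C_*$ makes $\Psi(-i)\le\delta^4$. Lemma 5 then gives
$$
\big(\mathbb E_\xi\|[A',JF_yJ^\dagger]\|_{\rm av}^2\big)^{1/2}\le C\delta .
$$
The same bound holds for $F_y^\dagger$, because $A'$ is Hermitian. Now $\mathsf G=(b/2\pi i)\,\mathbb E_y(F_y^\dagger-F_y)$, and $y$ is independent of $J$. Therefore
$$
\big(\mathbb E\|[A',J\mathsf GJ^\dagger]\|_{\rm av}^2\big)^{1/2}\le C\delta^2. \tag{B5}
$$

It remains to replace $A'$ by $A$. Averaging over the signs makes $J\mathsf G^2J^\dagger$ block diagonal in $\omega$. Averaging over the $2N+1$ values of $\omega_c$ then gives
$$
\big\|\mathbb E\,J\mathsf G^2J^\dagger\big\|\le\frac{\mathrm{Tr}\,\mathsf G^2}{2N+1}\le\frac{4a^2}{2N+1}.
$$
Together with (B4), this yields
$$
\big(\mathbb E\|[A'-A,J\mathsf GJ^\dagger]\|_{\rm av}^2\big)^{1/2}\le\frac{20\,\eta_0\,a}{\sqrt{2N+1}}. \tag{B6}
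$$
On the other hand, Lemma 4 gives $\|[A,J\mathsf GJ^\dagger]\|_{\rm av}\ge a/(4\sqrt{d\,d_B})$ for every $J$. Combining this with (B5) and (B6),
$$
\Big(\frac1{4\sqrt{2d}}-20\,\eta_0\Big)\frac a{\sqrt{2N+1}}\le C\delta^2 .
$$
The bracket is a positive constant, so by Lemma 3 the left side is at least $c\delta$. This is a contradiction for small $\delta$, and Theorem 2 follows. ∎

## Appendix C: Proof of the Limit for Repeated Waveforms

Use units with $\Omega=1$, and write $T=LT_p$. Take a one-dimensional bath and $V=\lambda(P-I/d)$. The one-period propagator $M(\lambda)$ is entire in $\lambda$ and has constant determinant. For $-\delta\le\lambda\le\delta$, write its eigenvalues as $e^{i\theta_j(\lambda)}$ with continuous real $\theta_j$.

By hypothesis, $M(\lambda)^L$ is within $2\eta_0$ of a phase times $M(0)^L$. Thus $e^{iL(\theta_i-\theta_j)(\lambda)}$ stays within $4\eta_0$ of a fixed set of at most $d^2$ points. These neighborhoods do not cover the unit circle, so $L(\theta_i-\theta_j)$ varies by less than $2\pi$. Since $\sum_j\theta_j$ is constant,
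$$
|\theta_j(\lambda)-\theta_j(0)|\le2\pi/L .
$$
Put $k=\lceil1/T_p\rceil$ and $T'=kT_p$, so that $1\le T'\le1+T_p$. Let $q(\lambda)$ be any coefficient of the characteristic polynomial of $M(\lambda)^k$, minus its value at $\lambda=0$. Then
$$
|q(\lambda)|\le CT'/T\ \text{ on }[-\delta,\delta],\qquad|q(\lambda)|\le Ce^{dT'|\lambda|}\ \text{ on }\mathbb C. \tag{C1}
$$

Now take $\lambda=i\Gamma$ with $\Gamma>2$, and let $\psi(t)$ be the solution that starts at $|0\rangle$. The norms $\alpha=\|P\psi\|$ and $\beta=\|P^\perp\psi\|$ obey
$$
\dot\alpha\ge\Gamma(1-1/d)\,\alpha-\beta,\qquad\dot\beta\le-(\Gamma/d)\,\beta+\alpha .
$$
The cone $\alpha\ge\beta$ is therefore invariant, and $\alpha(t)\ge e^{(\Gamma/2-1)t}$. So $M(i\Gamma)^k$ has spectral radius at least $e^{\Gamma/2-1}$.

If every $q$ had $|q(i\Gamma)|\le1$, Cauchy's bound on roots would limit this spectral radius to $2^d+2$. For a suitable constant $\Gamma$, some $q$ thus has $|q(i\Gamma)|\ge1$.

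Apply Hadamard's three-circle theorem to $q\big(\delta(w+w^{-1})/2\big)$. The point $\lambda=i\Gamma$ corresponds to $|w|=\varrho$, with $2\Gamma/\delta\le\varrho\le3\Gamma/\delta$. Using (C1) on the circles $|w|=1$ and $|w|=2\varrho$ gives
$$
0\le(\ln2)\ln(CT'/T)+CT'\ln\varrho .
$$
Hence $\ln T\le C(1+T_p)\ln(1/\delta)$, which is Theorem 3. ∎
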